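# SMOOTHING EMPIRICAL PATHS OVER MANY STAGES: OPTIMAL KERNELS FOR THE GAUSSIAN WALK

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number of stages, convolution with a kernel makes the empirical measure of $n$ sample paths consistent in nested distance. We ask how many stages $T$ this remedy can support, and which kernel supports the most. We answer both questions for the scalar Gaussian walk and the nested distance of order two, in the regime $n\to\infty$, $T/\log n\to\infty$. Among all kernels which do not depend on the sample, the smallest mean squared distance is asymptotically
$$\frac{T^2}{2}\cdot\frac{L^2}{L^2+\pi^2\log n},\qquad L=\log\frac{T}{\log n}.$$
Hence the relative error can be made to vanish if and only if $\log T=o(\sqrt{\log n})$. In this case an explicit Gaussian $1/f$ noise is asymptotically optimal, and its error bound holds uniformly over walks with bounded Lipschitz drift in diffusive scaling. Centered kernels with uncorrelated components of equal variance can achieve vanishing relative error if and only if $T=o(\log^2 n)$.

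**Key words.** nested distance, kernel smoothing, stochastic optimization, optimal transportation

**AMS subject classifications.** 90C15, 60B05, 62G07

## 1. Introduction

A model for multistage optimization must not disclose the future too early. The empirical measure of $n$ observed paths violates this requirement, because the first value of a path identifies all later ones. Pflug and Pichler [19] show that it therefore fails to converge in nested distance. They also show that, under regularity conditions, convolution with a kernel restores convergence. Their first numerical example is a Gaussian walk.

The number of stages $T$ is fixed in their theorem. Every additional stage, however, is one more noisy observation of the sampled path, and eventually the path is recognized in spite of the noise. How many stages can $n$ paths support? Does the answer depend on the kernel?

The theory for fixed $T$ has advanced considerably. Hou [16] proves almost sure convergence of Gaussian smoothing for all integrable laws. For compactly supported scalar processes with Lipschitz transitions he obtains the rate $n^{-1/(T+2)}$. Blanchet et al. [5] bound the smoothing bias, and Larsson, Park, and Wiesel [17] obtain the rate $n^{-1/2}$ towards the smoothed law at fixed bandwidth. Rounding to a grid is an alternative to convolution (cf. Backhoff et al. [2] and Acciaio and Hou [1]). The constants in these results depend on $T$, and $n^{-1/(T+2)}$ does not tend to zero once $T$ is of order $\log n$. In continuous time, He and Yuan [14] show that the unsmoothed empirical measure of Brownian paths fails even for a relaxed distance. Biroli and Mézard [4] study rotation invariant kernels in dimension proportional to $\log n$. They find that the kernel weights condense on a few observations below a critical bandwidth, but their setting has no filtration.

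This paper treats the Gaussian walk for $n\to\infty$ and $T/\log n\to\infty$. We minimize the mean squared nested distance over *all* noise distributions independent of the sample and determine the minimum with its exact constant. The shape of the kernel turns out to be decisive. For a vanishing relative error, product kernels with a common bandwidth need $\log n\gg\sqrt T$, while the best kernel needs only $\log n\gg\log^2T$. If $n$ is polynomial in $T$, then no convolution is asymptotically better than the single scenario which is constantly zero. The obstruction is due to the filtration: in Wasserstein distance, the relative error of the raw empirical measure tends to zero uniformly in $T$ (cf. Boissard and Le Gouic [6]).

Several of our tools come from other fields. Lemma 3 is a version of the soft covering lemma of Wyner [21], in the entropy form of Hayashi [13]. The test in section 3 is modeled on the tracing attacks of Dwork et al. [9]. Shaping noise so as to limit mutual information is studied by Fang and Zhu [10] and by Xiao and Devadas [22]. The square root of the summation matrix, its damped version, and the constant $\pi^{-1}\log T$ are familiar from differentially private counting and learning [8, 11, 15]. The main new step is Proposition 1, which converts recognition of the sampled path into nested distance without losing a constant, whatever the noise.

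**Outline of the paper.** Section 2 fixes the setting. Section 3 proves the lower bound for arbitrary kernels, and section 4 constructs the $1/f$ kernel. The main results are in section 5. Section 6 compares them with product kernels. Three computations are deferred to the appendix.

## 2. The nested distance and smoothed empirical measures

### 2.1. The nested distance

Paths are vectors $x\in\mathbb R^T$, and $x_{1:t}:=(x_1,\dots,x_t)$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1** (cf. [18, 3]). A coupling $(X,Y)$ of two laws $P,Q$ on $\mathbb R^T$ is *nested* if, for every $t<T$, the conditional laws of $X_{t+1}$ and of $Y_{t+1}$ given $(X_{1:t},Y_{1:t})$ are those given $X_{1:t}$ and given $Y_{1:t}$, respectively. The *nested distance* of order two is defined by
$$\mathsf{dl}(P,Q)^2:=\inf \mathbb E\|X-Y\|^2,$$
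where the infimum is over all nested couplings.

A bijection $\Psi$ of $\mathbb R^T$ is *triangular* if the first $t$ components of $\Psi$ and of $\Psi^{-1}$ depend only on the first $t$ arguments, for every $t$. In this case $(\Psi(Y),Y)$ is nested.

Let $H$ denote relative entropy and $\mathcal N$ the standard Gaussian law. We use Talagrand's inequality in the following form (cf. [20, 3]). If $\nu$ has a positive continuous density, then the Knothe–Rosenblatt map $\Psi$ from $\nu$ to $\mathcal N$ is a triangular bijection, and
$$\int\|\Psi(x)-x\|^2\,\nu(\mathrm dx)\le 2H(\nu\,|\,\mathcal N).\tag{1}$$

### 2.2. Smoothing the Gaussian walk

Let $A$ be the lower triangular $T\times T$ matrix of ones, with columns $a_1,\dots,a_T$. Then $\|a_t\|^2=T-t+1$ and $\|A\|\le T$. The *Gaussian walk* $P$ is the law of $Ag$ with $g\sim\mathcal N$. The sample consists of independent paths $\xi_j=Ag_j$, $j\le n$, and $\hat P_n$ is its empirical measure.

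A *kernel* is any probability measure $K$ on $\mathbb R^T$ with finite second moment. It may depend on $n$ and $T$, but not on the sample, and it need not have a density. Its *risk* is
$$R(K):=\mathbb E\,\mathsf{dl}(P,\hat P_n*K)^2.$$
The natural scale is $\mathsf{dl}(P,\delta_0)^2=T(T+1)/2$, so we call $R(K)/T^2$ the *relative error*.

Given the sample, $\hat P_n*K$ is the law of
$$Y=\xi_J+Z,$$
where $J$ is uniform on $\{1,\dots,n\}$, $Z\sim K$, and $J$, $Z$, and the sample are independent. By the triangle inequality,
$$R(K)\le T^2\quad\text{implies}\quad\mathbb E\|Z\|^2\le9T^2.\tag{2}$$

**Convention.** All limits refer to a sequence $T=T(n)$ with
$$n\to\infty\quad\text{and}\quad T/\log n\to\infty,\tag{3}$$
and $n$ is always taken large enough. We set
$$L:=\log\frac T{\log n},\qquad \alpha:=\frac{L^2}{\pi^2\log n},\qquad R^*:=\frac{T^2}2\,\frac{\alpha}{1+\alpha}.$$
Since $L\to\infty$ and $n\to\infty$,
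$$T^2/\log n=o(R^*).\tag{4}$$
The letters $c,C$ denote positive constants. They are absolute, except that they may depend on the bound $\Lambda$ when a drift is present.

## 3. Convolution does not hide the sampled path

### 3.1. The kernel weights

We use two filtrations,
$$\mathcal F_t:=\sigma(\xi_1,\dots,\xi_n,\,Y_{1:t}),\qquad \mathcal G_t:=\sigma(J,\,Z,\,g_{j,s}:j\le n,\ s\le t).$$
The first is the information of a decision maker who works with the smoothed model. The weights
$$w_j(t):=\Pr(J=j\mid\mathcal F_t)$$
are $\mathcal F$-martingales starting at $1/n$. For a kernel with density they are the Nadaraya–Watson weights in [19, (27)].

The increments after stage $t$ are independent of $\mathcal G_t$. Hence $w(t)$ depends only on $Y_{1:t}$ and on the sample up to stage $t$, and so it is also $\mathcal G_t$-measurable. Put
$$\Delta w(t):=w(t)-w(t-1),\qquad q_t:=\mathbb E\|w(t)\|^2=\mathbb E\,w_J(t).$$
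Conditional expectations minimize the squared error. Thus, for any $\mathcal F_t$-measurable $\varphi_j\in\{0,1\}$,
$$1-q_t=\sum_j\mathbb E\big(1_{\{J=j\}}-w_j(t)\big)^2\le\sum_j\Pr\big(\varphi_j\ne1_{\{J=j\}}\big).\tag{5}$$

### 3.2. A test for the sampled path

Consider a block of $b\ge2$ consecutive stages, and let $\nabla$ be the difference operator within the block. The nonconstant orthonormal eigenvectors of $\nabla^\top\nabla$ are the cosine vectors $\chi_1,\dots,\chi_{b-1}$. Their eigenvalues are $\sigma_k^{-2}$, where
$$\frac b{\pi k}\le\sigma_k=\frac1{2\sin(\pi k/2b)}\le\frac b{2k}.\tag{6}$$
The vectors $\sigma_k\nabla\chi_k$ are orthonormal as well. Therefore
$$\langle\xi_j,\chi_k\rangle=\sigma_k\gamma_{j,k},\qquad\gamma_{j,k}:=\langle\nabla\xi_j,\sigma_k\nabla\chi_k\rangle,$$
and the $\gamma_{j,k}$ are independent standard Gaussian variables which involve only increments within the block.

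Given $l$ disjoint blocks of length $b$, collect these variables in a vector $\gamma_j$. Collect the cosine coefficients of $Y$ and $Z$ in vectors $y$ and $z$. We say that $j$ *passes at level $u$* if $\langle y,\gamma_j\rangle>u\|y\|$.

**Lemma 1.** *Let $u\ge1$ and $0<\delta<1$. Conditionally on $(J,Z)$, the following hold.*

(i) *Each $j\neq J$ passes with probability at most $e^{-u^2/2}/u$.*

(ii) *If $u\|z\|\le(1-\delta)\,lb\log b/\pi$, then $J$ fails with probability at most*
$$\frac C{\delta^2}\Big(\frac{u^2}{l\log^2b}+\frac1{u^2}\Big).$$

*The same holds conditionally on $\mathcal G_\theta$ for the block $\{\theta+1,\dots,\theta+b\}$ following a $\mathcal G$-stopping time $\theta$.*

*Proof.* For $j\ne J$ the vector $\gamma_j$ is independent of $y$, which gives (i).

For (ii), let $k$ run over the coefficients of all blocks. By (6),
$$S_1:=\sum_k\sigma_k\ge lb\log b/\pi,\qquad S_2:=\sum_k\sigma_k^2\le lb^2.$$
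Since $y_k=\sigma_k\gamma_{J,k}+z_k$ and $u\|z\|\le(1-\delta)S_1$,
$$\langle y,\gamma_J\rangle-u\|y\|\ge\delta S_1+\Big[\sum_k\sigma_k(\gamma_{J,k}^2-1)+\langle z,\gamma_J\rangle-u\Big(\sum_k\sigma_k^2\gamma_{J,k}^2\Big)^{1/2}\Big].$$
The second moment of the bracket is at most $3(2S_2+\|z\|^2+u^2S_2)\le9u^2S_2+3S_1^2/u^2$. Markov's inequality gives (ii).

Finally, the increments after $\theta$ remain independent and standard Gaussian given $\mathcal G_\theta$. ∎

A first consequence is that the weights move essentially only during a vanishing fraction of the stages.

**Lemma 2.** *Let $\mathbb E\|Z\|^2\le9T^2$ and $\eta:=(\log T)^{-1/4}$. There are events $E_t\in\mathcal G_t$ with*
$$\sum_{t=1}^T\Pr(E_t)\le C\eta T\quad\text{and}\quad\sum_{t=1}^T\mathbb E\big[\|\Delta w(t)\|^21_{E_t^c}\big]\le C\eta.$$

*Proof.* Let $\theta_j$ be the first $t\ge0$ with $w_j(t)\ge\eta$, and $\theta_j=\infty$ if there is none. This is a stopping time for both filtrations. Doob's inequality gives $\sum_j\Pr(\theta_j\le T)\le1/\eta$. Put $b:=\lceil\eta^2T\rceil$ and
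$$E_t:=\bigcup_j\{\theta_j\le t\le\theta_j+b\}.$$
Then $\sum_t\Pr(E_t)\le(b+1)/\eta$, which is the first claim. For the second we bound the quadratic variation of each $w_j$ before $\theta_j$ and after $\theta_j+b$.

The first part is a classical truncation (cf. Burkholder [7]). Let $\psi(x):=x^2$ for $x\le\eta$ and $\psi(x):=2\eta x-\eta^2$ otherwise. By convexity,
$$\psi(w_j(t))-\psi(w_j(t-1))-\psi'(w_j(t-1))\,\Delta w_j(t)\ge0,$$
and this expression equals $(\Delta w_j(t))^2$ for $t<\theta_j$. Hence
$$\sum_j\mathbb E\sum_{t<\theta_j}(\Delta w_j(t))^2\le\sum_j\mathbb E\,\psi(w_j(T))\le2\eta.$$

For the second part, let $B_j:=\{\theta_j+b<T\}$. On $B_j$, let $\varphi_j$ indicate that $j$ passes at level $1/\eta$ on the block following $\theta_j$. This variable is $\mathcal F_{\theta_j+b}$-measurable. By orthogonality of martingale increments,
$$\mathbb E\sum_{t>\theta_j+b}(\Delta w_j(t))^2\le\mathbb E\Big[1_{B_j}\big(1_{\{J=j\}}-w_j(\theta_j+b)\big)^2\Big]\le\Pr\big(B_j,\ \varphi_j\ne1_{\{J=j\}}\big).$$
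Sum over $j$. By Lemma 1(i), the errors with $j\ne J$ contribute at most $\eta^2\sum_j\Pr(B_j)\le\eta$. Since $\log b\ge\eta^{-4}/2$, Lemma 1(ii) applies with $\delta=1/2$ whenever $\|Z\|\le T/(4\pi\eta)$. This condition fails with probability at most $C\eta^2$. So the errors with $j=J$ contribute at most $C\eta^2$. ∎

### 3.3. The cost of being recognized

From now on in this section, $(X,Y)$ is an optimal nested coupling of $P$ and $\hat P_n*K$ given the sample, selected measurably. Thus $R(K)=\mathbb E\|Y-X\|^2$. We test $Y-X$ against the drift which the decision maker sees in the sampled path,
$$W:=\sum_{t=1}^T\hat g_t\,a_t,\qquad\hat g_t:=\sum_jw_j(t-1)\,g_{j,t}.$$
The $\hat g_t$ are predictable for $\mathcal F$, but they are martingale differences for $\mathcal G$.

**Proposition 1.** *If $\mathbb E\|Z\|^2\le9T^2$, then*
$$R(K)\ge\mathbb E\big[2\langle Y-X,W\rangle-\|W\|^2\big]\ge\sum_{t=0}^{T-1}(T-t)\,q_t-\frac{CT^2}{(\log T)^{1/16}}.$$

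*Proof.* The first inequality follows from $\|Y-X-W\|^2\ge0$.

Both $(\hat g_t)$ and $(g_{J,t})$ are $\mathcal G$-martingale differences, with $\mathbb E\hat g_t^2=\mathbb E\,\hat g_tg_{J,t}=q_{t-1}$. The noise $Z$ is $\mathcal G_0$-measurable. Therefore
$$\mathbb E\langle Y,W\rangle=\mathbb E\|W\|^2=\sum_{t=1}^Tq_{t-1}\|a_t\|^2=\sum_{t=0}^{T-1}(T-t)\,q_t.$$

It remains to bound $\mathbb E\langle X,W\rangle$. Write $X=A\tilde g$ and $\mathcal F'_s:=\mathcal F_s\vee\sigma(X_{1:s})$. As the coupling is nested, $\tilde g_s$ is standard Gaussian and independent of $\mathcal F'_{s-1}$. For the same reason, $\mathcal F_T$-measurable variables have the same conditional expectation given $\mathcal F'_s$ as given $\mathcal F_s$. Hence $\mathbb E\,\tilde g_s\hat g_t=0$ for $t\le s$, while for $t>s$
$$\mathbb E\,\tilde g_s\hat g_t=\mathbb E\Big[\tilde g_s\sum_jw_j(s)g_{j,t}\Big]=\mathbb E\Big[\tilde g_s\sum_j\Delta w_j(s)g_{j,t}\Big].$$
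Since $\langle a_s,a_t\rangle=\|a_t\|^2$ for $t>s$, it follows that
$$\mathbb E\langle X,W\rangle=\sum_s\mathbb E\,\tilde g_sN_s,\qquad N_s:=\sum_j\Delta w_j(s)\sum_{t>s}\|a_t\|^2g_{j,t}.$$
Here $\mathbb E[N_s^2\mid\mathcal G_s]\le T^3\|\Delta w(s)\|^2$, and $\sum_s\mathbb E\|\Delta w(s)\|^2\le1$.

Split each term according to the event $E_s$ of Lemma 2, and note that
$$\sum_s\mathbb E\,\tilde g_s^21_{E_s}\le\sum_s\sqrt{3\Pr(E_s)}\le CT\eta^{1/2}.$$
The Cauchy–Schwarz inequality now gives
$$|\mathbb E\langle X,W\rangle|\le(CT\eta^{1/2})^{1/2}\,T^{3/2}+T^{1/2}(C\eta T^3)^{1/2}\le CT^2\eta^{1/4}.\qquad∎$$

### 3.4. A lower bound for all kernels

Hiding the path until stage $\tau$ will cost noise of energy $\alpha\tau^2/2$. Being recognized from then on costs $(T-\tau)^2/2$. The two costs add up because they occur at different frequencies.

**Proposition 2.** *It holds that $\inf_KR(K)\ge(1-o(1))R^*$.*

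*Proof.* We may assume that $R(K)\le R^*$, so that (2) applies. All error terms below are uniform in such $K$. Fix $0<\delta<1/2$ and put
$$b:=\lfloor T/\log n\rfloor,\qquad m:=\lfloor T/b\rfloor\sim\log n,\qquad u:=\sqrt{2\log(nm)}.$$
Divide the first $mb$ stages into $m$ consecutive blocks. Let $\Pi_l$ be the orthogonal projection onto the cosine vectors of the first $l$ blocks, and let $\Pi:=\Pi_m$.

Let $\ell$ be the least integer $l\in[\delta m,m]$ with
$$u\|\Pi_lZ\|\le(1-\delta)\,lb\log b/\pi,$$
and let $\ell:=m+1$ if there is none. Put $\tau:=\min\{\ell b,T\}$. Both are functions of $Z$.

*The path is recognized by stage $\tau$.* For $t<T$, let $\varphi_j$ indicate that $j$ passes at level $u$ on the first $l$ blocks for some $l\le t/b$. By Lemma 1(i), the expected number of $j\ne J$ with $\varphi_j=1$ is at most $1/u$. By Lemma 1(ii) with $l=\ell\ge\delta m$, we have $\Pr(\tau\le t,\varphi_J=0)=o(1)$. So (5) gives $q_t\ge\Pr(\tau\le t)-o(1)$ uniformly in $t$. Proposition 1 yields, with $D:=Y-X$,
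$$\mathbb E\big[2\langle D,W\rangle-\|W\|^2\big]\ge\tfrac12\mathbb E(T-\tau)^2-o(T^2).\tag{7}$$

*Late recognition requires much noise.* Put $x:=(\tau/T-2\delta)_+$. If $x>0$, then $(\ell-1)b\ge\tau-b\ge(x+\delta)T$, and so $\ell-1\in[\delta m,m]$. Use the minimality of $\ell$ and $\log^2b/(\pi^2u^2)\sim\alpha/2$ to obtain
$$\|\Pi Z\|^2\ge(1-2\delta)\,\alpha x^2T^2/2.\tag{8}$$
For $x=0$ this is trivial.

*The two costs add up.* Let $\kappa:=\min\{1,\alpha/\delta\}$. Then
$$\|D\|^2\ge\|\Pi D\|^2+\kappa\|D-\Pi D\|^2\ge\|\Pi D\|^2+\kappa\big(2\langle D,W\rangle-\|W\|^2\big)-2\|D\|\,\|\Pi W\|.$$
Each of $X$, $\xi_J$, and $W$ has centered uncorrelated increments of variance at most one. By (6) and (4), their images under $\Pi$ have mean squared norm at most $mb^2\le T^2/\log n=o(R^*)$. As $\mathbb E\|D\|^2\le R^*$ and $\Pi Z=\Pi D-\Pi(\xi_J-X)$, we conclude that
$$\mathbb E\|D\|\|\Pi W\|=o(R^*),\qquad\mathbb E\|\Pi D\|^2\ge\mathbb E\|\Pi Z\|^2-o(R^*).$$
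Moreover, $\kappa T^2\le4R^*/\delta$ and $1-\tau/T\ge1-2\delta-x\ge0$. With (7) and (8) it follows that
$$R(K)\ge(1-2\delta)\frac{T^2}2\,\mathbb E\big[\alpha x^2+\kappa(1-2\delta-x)^2\big]-o(R^*)\ge(1-2\delta)^3\,\frac{T^2}2\,\frac{\alpha\kappa}{\alpha+\kappa}-o(R^*).$$
For either value of $\kappa$ we have $\alpha\kappa/(\alpha+\kappa)\ge(1-\delta)\alpha/(1+\alpha)$. The assertion follows, as $\delta$ was arbitrary. ∎

## 4. Gaussian kernels and relative entropy

For the upper bounds we also admit a drift.

**Definition 2.** A map $\mu:\mathbb R^T\to\mathbb R^T$ is a *drift with bound $\Lambda$* if $\mu_t(x)$ depends only on $x_{1:t-1}$ and
$$\|\mu(x)\|\le\Lambda,\qquad\|\mu(x)-\mu(x')\|\le\frac\Lambda T\|x-x'\|.$$
We write $P^\mu$ for the law of the solution of $\xi=A(g+\mu(\xi))$. The risk $R^\mu(K)$ is defined as before, with $P^\mu$ in place of $P$ both as the target and as the law of the sample.

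*Example 1.* Consider the Euler scheme with $T$ steps for $\mathrm dx=\beta(s,x)\,\mathrm ds+\mathrm dB_s$ on $[0,1]$, started at zero and multiplied by $\sqrt T$. It is of this form if $\beta$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz in $x$.

### 4.1. From entropy to the nested distance

Let $K$ be a centered Gaussian kernel with positive definite covariance $\Gamma$. Let $F$ be the lower triangular Cholesky factor of $AA^\top+\Gamma$. For independent $g\sim\mathcal N$ and $Z\sim K$, the vector
$$\varepsilon:=F^{-1}(Ag+Z)$$
is standard Gaussian, and $\mathbb E\,\varepsilon g^\top=M:=F^{-1}A$. The mutual information of $g$ and $\varepsilon$ is
$$\mathcal I:=-\tfrac12\log\det(I-MM^\top)=\tfrac12\log\frac{\det FF^\top}{\det\Gamma}.$$

**Lemma 3.** *For a sample from $P^\mu$ and $0<s\le1/4$,*
$$\mathcal H:=\mathbb E\,H(\hat P_n*K\,|\,P^\mu*K)\le s^{-1}\exp\Big(\Lambda^2/4-s\big(\log n-(1+4s)\mathcal I\big)\Big).$$

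The proof is in Appendix A.

Without drift this gives a coupling at once. Take $g=g_J$, so that $\varepsilon=F^{-1}Y$. Let $\Psi$ be the map in (1) for the conditional law of $\varepsilon$ given the sample, and put
$$\tilde g:=\Psi(\varepsilon),\qquad X:=A\tilde g.\tag{9}$$
Given the sample, $(X,Y)$ is a nested coupling of $P$ and $\hat P_n*K$. By (1), $\mathbb E\|\tilde g-\varepsilon\|^2\le2\mathcal H$. Since $Y-X=(F-A)\varepsilon+A(\varepsilon-\tilde g)$,
$$\sqrt{R(K)}\le\|F-A\|_F+T\sqrt{2\mathcal H}.\tag{10}$$
The first term is the cost of the synchronous coupling of two Gaussian processes (cf. [12]).

### 4.2. The pink kernel

We prescribe $M$ and derive $\Gamma$ from it.

**Definition 3.** For $\lambda\ge2$ and $\rho:=1-1/\lambda$, define probability weights $p_k$ by
$$p(z):=\sum_{k\ge0}p_kz^k=\Big(\frac{1-\rho}{1-\rho z}\Big)^{1/2}.$$
Let $M$ be the lower triangular Toeplitz matrix with entries $p_{s-t}$, and let $F:=AM^{-1}$. The *pink kernel* $K_\lambda$ is the centered Gaussian law with covariance $\Gamma:=FF^\top-AA^\top$.

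*Remark 1.* The symbol associated with $\Gamma$ is $(|p(e^{i\omega})|^{-2}-1)/|1-e^{i\omega}|^2$. It is of order $\lambda/|\omega|$ for $1/\lambda\le|\omega|\le\pi$, which is the spectrum of $1/f$ (or pink) noise.

**Lemma 4.** *The pink kernel has the following properties.*

(i) *$MM^\top+(I-M)(I-M)^\top\preceq I$, and $\Gamma$ is positive definite.*

(ii) *$\mathcal I\le T(\log\lambda+C)/(2\pi\lambda)$.*

(iii) *$\|F-A\|_F^2\le T\lambda(1+\pi^{-1}\log\lambda)$.*

(iv) *$\|A(I-M)\|\le\lambda$, and every component of $A(g-\varepsilon)$ has variance at most $\lambda$.*

**Lemma 5.** *For the pink kernel, let $r$ be a bounded random vector such that $r_t$ is a function of $g-\varepsilon$ and $\varepsilon_{1:t-1}$. Then $H(\operatorname{law}(\varepsilon+r)\,|\,\mathcal N)\le\mathbb E\|r\|^2$.*

Both lemmas are proved in Appendix A.

**Choice of the parameter.** We shall use the pink kernel on the first $\tau$ stages. Either $\tau=\lfloor T/(1+\alpha)\rfloor$, or $\tau=T$ and $\alpha\to0$. In both cases set
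$$\lambda:=(1+\delta_n)\frac{\tau L}{2\pi\log n},\qquad\delta_n:=(\log n)^{-1/4}+L^{-1/2}.\tag{11}$$
Since $T/\log n=e^L$ and $\alpha\le L^2$, we have $\log\lambda=L+O(\log L)$. Lemma 4(ii), applied with $\tau$ stages, thus gives $\mathcal I\le(1-\delta_n/2)\log n$. Lemma 3 with $s=\delta_n/16$ then gives $\mathcal H\le C\delta_n^{-1}\exp(-\delta_n^2\log n/64)$. Together with Lemma 4(iii) we obtain
$$\|F-A\|_F^2\le(1+o(1))\frac{\alpha\tau^2}2,\qquad\mathcal H=o\Big(\frac1{\log n}\Big),\qquad\frac\lambda T\le\frac{CL}{L^2+\log n}\to0.\tag{12}$$

## 5. The optimal kernel

Let $\tau:=\lfloor T/(1+\alpha)\rfloor$. Define $K^*$ as the law of the following noise. The vector $Z_{1:\tau}$ is pink with parameter (11), $Z_{\tau+1}=0$, and from stage $\tau+1$ on $Z$ continues as an independent Gaussian walk.

**Theorem 1** (the best convolution). *Let $P$ be the Gaussian walk and assume (3). Then*
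$$\inf_K\,\mathbb E\,\mathsf{dl}(P,\hat P_n*K)^2\sim R(K^*)\sim\frac{T^2}2\cdot\frac{L^2}{L^2+\pi^2\log n},$$
*where the infimum is over all kernels which do not depend on the sample.*

*Proof.* The right-hand side is $R^*$. By Proposition 2 it suffices to show that $R(K^*)\le(1+o(1))R^*$.

Define $X_{1:\tau}$ by (9), using only the first $\tau$ stages of the sample. Let $X_{\tau+1}-X_\tau$ be an independent standard Gaussian variable. Let the later increments of $X$ be those of $Z$. Almost surely $Y_{\tau+1}=\xi_{J,\tau+1}$ identifies $J$. From then on, given the sample and both pasts, each increment of $Y$ is a known constant plus the corresponding increment of $X$. So the coupling is nested.

By (10), (12), and (4), the first $\tau$ stages cost at most $\alpha\tau^2/2+o(R^*)$.

For $t>\tau$,
$$Y_t-X_t=(\xi_{J,t}-\xi_{J,\tau})-(X_{\tau+1}-X_\tau)+(\xi_{J,\tau}-X_\tau),$$
and the three terms are independent and centered. The last one is the $\tau$th component of $A(g_J-\varepsilon)+A(\varepsilon-\tilde g)$. By Lemma 4(iv) and (12), its second moment is at most $2\lambda+4T\mathcal H=o(T)$. Hence $\mathbb E(Y_t-X_t)^2=t-\tau+o(T)$, uniformly in $t$.

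By (3) and (4), $T-\tau\sim\alpha T/(1+\alpha)=2R^*/T$. Summing over all stages therefore gives
$$R(K^*)\le\frac{\alpha\tau^2}2+\frac{(T-\tau)^2}2+o(R^*)=\frac{T^2}2\,\frac{\alpha+\alpha^2}{(1+\alpha)^2}+o(R^*)=(1+o(1))R^*.\qquad∎$$

*Remark 2.* If $\log n/\log^2T\to\vartheta\in[0,\infty)$, then the best relative error tends to $1/(2+2\pi^2\vartheta)$. The kernel $K^*$ hides the path during the fraction $\pi^2\vartheta/(1+\pi^2\vartheta)$ of the horizon and then discloses it. The case $\vartheta=0$ includes every sample size which is polynomial in $T$. The best risk is then asymptotic to $\mathsf{dl}(P,\delta_0)^2$.

When the relative error can vanish, the second phase of $K^*$ is not needed. The pink kernel then works without knowledge of the drift.

**Theorem 2** (one kernel for all drifts). *Assume (3) and $\log T=o(\sqrt{\log n})$. Choose $\lambda$ by (11) with $\tau=T$. Then, for every fixed $\Lambda$,*
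$$\inf_K\sup_\mu R^\mu(K)\sim\sup_\mu R^\mu(K_\lambda)\sim\frac{T^2L^2}{2\pi^2\log n},$$
*where the suprema are over all drifts with bound $\Lambda$.*

*Proof.* Here $\alpha\to0$, so the right-hand side is asymptotic to $R^*$. The lower bound follows from Proposition 2 by taking $\mu=0$.

For the upper bound write $\xi:=\xi_J=A(g+\mu(\xi))$, so that $Y=F\varepsilon+A\mu(\xi)$. Lower triangular Toeplitz matrices commute, and thus
$$U:=MY=A\varepsilon+AM\mu(\xi).$$
By Lemma 4(iv) and $\lambda\le T$, the vector $\xi-U=A(g-\varepsilon)+A(I-M)\mu(\xi)$ has mean squared norm at most $CT\lambda$. Put
$$\varepsilon':=A^{-1}U-M\mu(U)=\varepsilon+r,\qquad r:=M\big(\mu(\xi)-\mu(U)\big).$$
The vector $r$ satisfies the hypothesis of Lemma 5. Since $\|M\|\le1$ and $\mu$ is $\Lambda/T$-Lipschitz, $\mathbb E\|r\|^2\le C\lambda/T$.

The map $Y\mapsto\varepsilon'$ is a triangular homeomorphism which multiplies Lebesgue measure by a constant. So the conditional law $\nu$ of $\varepsilon'$ given the sample has a positive continuous density. With $\bar\nu$ the unconditional law, Lemma 5 gives
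$$\mathbb E\,H(\nu\,|\,\mathcal N)=\mathbb E\,H(\nu\,|\,\bar\nu)+H(\bar\nu\,|\,\mathcal N)\le\mathcal H+C\lambda/T.$$
Let $\Psi$ be the map in (1) for $\nu$, put $\tilde g:=\Psi(\varepsilon')$, and let $X$ solve $X=A(\tilde g+\mu(X))$. Given the sample, $X$ has law $P^\mu$ and is the image of $Y$ under a triangular bijection. Thus $(X,Y)$ is nested.

We have
$$U-X=A\big(\mu(U)-\mu(X)\big)+\zeta,\qquad\zeta:=A(\varepsilon'-\tilde g)-A(I-M)\mu(U),$$
where $\mathbb E\|\zeta\|^2\le C(T^2\mathcal H+T\lambda)$ by (1) and Lemma 4(iv). Definition 2 and the Cauchy–Schwarz inequality imply
$$(U_t-X_t)^2\le2\zeta_t^2+\frac{2\Lambda^2}T\sum_{s<t}(U_s-X_s)^2.$$
Gronwall's inequality gives $\|U-X\|^2\le2e^{2\Lambda^2}\|\zeta\|^2$. Finally, $Y-U=(F-A)\varepsilon+A(I-M)\mu(\xi)$, and so
$$\sqrt{R^\mu(K_\lambda)}\le\|F-A\|_F+C\sqrt{T^2\mathcal H+T\lambda}.$$
The assertion follows from (12), (4), and $T\lambda=O(R^*/L)$. ∎

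## 6. Comparison with product kernels

Call a kernel *isotropic* if it is centered with covariance $h^2I$ for some $h>0$. This covers products of Gaussian, Epanechnikov, or logistic kernels with a common bandwidth (cf. [19, sections 3 and 6]).

**Theorem 3.** *For the Gaussian walk and under (3), the infimum of $R(K)$ over isotropic kernels lies between two constant multiples of*
$$T^2\min\{1,\ T/\log^2n\}.$$

*Proof.* We begin with the lower bound. Let $c_0$ be a small constant, and suppose first that $h\ge c_0T/\log n$. Project $Y-X=Z+\xi_J-X$ onto the cosine vectors of $\lfloor T/2\rfloor$ blocks of length two. This gives $\sqrt{R(K)}\ge\lfloor T/2\rfloor^{1/2}(h-\sqrt2)$. As $h\to\infty$, we obtain $R(K)\ge cT^3/\log^2n$.

Now let $h<c_0T/\log n$. Use the first $b:=\lfloor T/2\rfloor$ stages as one block, and put $d:=\lceil2\log n\rceil<b$. Let $\varphi_j$ indicate that
$$\sum_{k\le d}(y_k/\sigma_k-\gamma_{j,k})^2\le d/50.$$
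For $j=J$, by (6), the sum has mean at most $d(\pi dh/b)^2\le d/100$ if $c_0$ is small enough. So $\Pr(\varphi_J=0)\le1/2$. For $j\ne J$, the vector $\gamma_j$ is independent of $y$. Bounding the Gaussian density by its maximum, a ball of radius $\sqrt{d/50}$ in $\mathbb R^d$ has measure at most $(e/50)^{d/2}\le e^{-d}\le n^{-2}$. Thus (5) gives $q_t\ge1/2-1/n$ for $t\ge b$. Proposition 1 and (2) show that $R(K)\ge cT^2$.

For the upper bound, $h=1$ and the independent coupling give $R(K)\le3T^2$. Next take the Gaussian kernel with $h:=2T/\log n\ge2$. The Kalman filter has prediction variances
$$v_1=1,\qquad v_{t+1}=v_t+1-f_t^2,\qquad f_t:=v_t/\sqrt{v_t+h^2}.$$
The Cholesky factor is $F_{tt}=\sqrt{v_t+h^2}$ and $F_{st}=f_t$ for $s>t$. The recursion is monotone, so $v_t$ stays below the positive root of $v^2=v+h^2$. Hence $v_t\le h+1$ and $f_t\le1$. Consequently,
$$\|F-A\|_F^2\le Th^2+T\sum_t(1-f_t^2)=Th^2+T(v_{T+1}-1)\le T(h^2+h)$$
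and
$$\mathcal I=\frac12\sum_t\log\Big(1+\frac{v_t}{h^2}\Big)\le\frac{T(h+1)}{2h^2}\le\frac38\log n.$$
Lemma 3 with $s=1/4$ and $\Lambda=0$ gives $\mathcal H\le4n^{-1/16}$. Now (10) yields $R(K)\le CT^3/\log^2n$. ∎

Theorems 1 and 3 answer the question of the introduction.

**Corollary 1.** *For the Gaussian walk and under (3), there are kernels with $R(K)=o(T^2)$ if and only if $\log T=o(\sqrt{\log n})$. There are isotropic kernels with this property if and only if $T=o(\log^2n)$.*

## 7. Summary

For the Gaussian walk in the regime (3), the error of the best convolution consists of two parts. Hiding the sampled path until stage $\tau$ costs $\alpha\tau^2/2$, and its disclosure costs $(T-\tau)^2/2$. Asymptotically no noise improves on the minimum of this sum, and noise which is pink during the first phase attains it. Correlating the noise over time raises the admissible number of stages from $o(\log^2n)$ to $\exp(o(\sqrt{\log n}))$.

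The lower bounds concern convolutions of entire paths with a kernel chosen independently of the sample. They do not cover kernels fitted to the same sample, or estimators which impose a Markov structure.

## Appendix A. Proofs

*Proof of Lemma 3.* Let $k$, $f$, and $f^\mu$ be the densities of $K$, $P*K$, and $P^\mu*K$. By symmetry we may take $Y=\xi_1+Z$. Put $\iota:=\log(k(Z)/f(Y))$. Jensen's inequality in $\xi_2,\dots,\xi_n$ and the bound $\log(1+x)\le x^s/s$ give
$$\mathcal H=\mathbb E\log\frac{\sum_jk(Y-\xi_j)}{nf^\mu(Y)}\le\mathbb E\log\Big(1+\frac{k(Z)}{nf^\mu(Y)}\Big)\le\frac{1}{sn^{s}}\,\mathbb E\Big[e^{s\iota}\Big(\frac{f(Y)}{f^\mu(Y)}\Big)^s\Big].$$
Let $\mathbb E_0$ denote expectation for $\xi_1\sim P$. We have $\mathbb E\,(f(Y)/f^\mu(Y))^{2s}\le1$ by Jensen's inequality. Further,
$$\mathbb E_0(\mathrm dP^\mu/\mathrm dP)^2=\mathbb E_0\,e^{2\langle\mu,g\rangle-\|\mu\|^2}\le e^{\Lambda^2}\,\mathbb E_0\,e^{2\langle\mu,g\rangle-2\|\mu\|^2}=e^{\Lambda^2}.$$
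Two applications of the Cauchy–Schwarz inequality yield
$$\mathcal H\le s^{-1}n^{-s}e^{\Lambda^2/4}\big(\mathbb E_0e^{4s\iota}\big)^{1/4}.$$

Under $\mathbb E_0$, the variable $\iota$ is the logarithm of the density of $(g,\varepsilon)$ relative to the product of the marginals. Let $m_i<1$ be the singular values of $M$. After orthogonal changes of coordinates, the pairs $(g_i,\varepsilon_i)$ are independent with correlations $m_i$, and
$$\iota=\mathcal I+\frac12\sum_i\Big(\varepsilon_i^2-\frac{(\varepsilon_i-m_ig_i)^2}{1-m_i^2}\Big).$$
Factoring the differences of squares shows that $\iota-\mathcal I$ has the law of $\sum_im_iG_iG_i'$ with independent standard Gaussian $G_i,G_i'$. For $0\le t\le1$, Bernoulli's inequality $(1-m_i^2)^{t^2}\le1-t^2m_i^2$ thus gives
$$\mathbb E_0e^{t\iota}=e^{t\mathcal I}\prod_i(1-t^2m_i^2)^{-1/2}\le e^{(t+t^2)\mathcal I}.$$
Take $t=4s$. ∎

*Proof of Lemma 4.* Write $p=p(e^{i\omega})$ and $\hat x(\omega):=\sum_tx_te^{it\omega}$. A finite Toeplitz matrix is a truncated convolution, so Parseval's identity gives
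$$\|M^\top x\|^2\le\int_{-\pi}^\pi|p|^2|\hat x|^2\frac{\mathrm d\omega}{2\pi},\qquad\|(I-M)^\top x\|^2\le\int_{-\pi}^\pi|1-p|^2|\hat x|^2\frac{\mathrm d\omega}{2\pi}.\tag{13}$$

(i) The number $1/p$ is the principal square root of $1+(\lambda-1)(1-e^{i\omega})$, whose real part is at least one. Hence $\operatorname{Re}(1/p)\ge1$, which is equivalent to $|p|^2+|1-p|^2\le1$. The matrix inequality follows from (13). As $p_0<1$, the matrix $I-M$ is invertible. So $\Gamma=F(I-MM^\top)F^\top$ is positive definite.

(ii) Let $x^{(1)},\dots,x^{(T)}$ be orthonormal eigenvectors of $MM^\top$ with eigenvalues $m_i^2$. By (13) and Jensen's inequality,
$$\log(1-m_i^2)\ge\int_{-\pi}^\pi\log(1-|p|^2)\,|\hat x^{(i)}|^2\frac{\mathrm d\omega}{2\pi}.$$
Since $\sum_i|\hat x^{(i)}(\omega)|^2=T$, this implies
$$\mathcal I\le-\frac T{2\pi}\int_0^\pi\log(1-|p|^2)\,\mathrm d\omega.$$
Now $|p|^2=(1+v^2)^{-1/2}$ with $v:=2\sqrt{\lambda(\lambda-1)}\sin(\omega/2)\ge\lambda\omega/\pi$, and therefore
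$$-\log(1-|p|^2)=\log\Big(1+\frac{\sqrt{1+v^2}+1}{v^2}\Big)\le\log\Big(1+\frac1v+\frac2{v^2}\Big).$$
The integral over $[0,1/\lambda]$ is at most $C/\lambda$. The integral over $[1/\lambda,\pi]$ is at most
$$\frac1{\lambda-1}\int_{1/\lambda}^\pi\frac{\mathrm d\omega}{2\sin(\omega/2)}+\frac C\lambda\le\frac{\log(4\lambda)}{\lambda-1}+\frac C\lambda\le\frac{\log\lambda+C}\lambda.$$

(iii) Let $\beta_k:=\binom{2k}k4^{-k}$, so that $\beta_k^2\le1/(\pi k)$ for $k\ge1$. We have
$$1/p(z)=\sqrt\lambda\Big(1-\sum_{i\ge1}(\beta_{i-1}-\beta_i)\rho^iz^i\Big),\qquad p(1)=1.$$
The entries of $F$ are the partial sums of these coefficients. So the $k$th subdiagonal of $F-A$ has the entries
$$\sqrt\lambda\sum_{i>k}(\beta_{i-1}-\beta_i)\rho^i\in\big[0,\sqrt\lambda\,\beta_k\rho^k\big].$$
It follows that $\|F-A\|_F^2\le T\lambda\big(1+\sum_{k\ge1}\rho^k/(\pi k)\big)=T\lambda(1+\pi^{-1}\log\lambda)$.

(iv) The $k$th subdiagonal of $A(I-M)$ has the entries $\bar p_k:=\sum_{i>k}p_i$, and $\sum_k\bar p_k=p'(1)=(\lambda-1)/2$. This bounds the operator norm. The $t$th component of $A(g-\varepsilon)$ has variance $2t-2\sum_{k<t}(1-\bar p_k)\le\lambda-1$. ∎

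*Proof of Lemma 5.* Condition on $V:=g-\varepsilon$. The vector $\varepsilon-Mg$ is independent of $g$ and has covariance $I-MM^\top$. Substituting $g=V+\varepsilon$ in the joint density shows that $\varepsilon$ is conditionally Gaussian, with some mean $\bar\varepsilon$ and inverse covariance
$$\Theta=I+(I-M)^\top(I-MM^\top)^{-1}(I-M).$$
Lemma 4(i) gives $\Theta\preceq2I$.

For fixed $V$, the map $\varepsilon\mapsto\varepsilon+r$ is a triangular bijection which preserves Lebesgue measure. The relative entropy of the conditional law of $\varepsilon+r$ with respect to that of $\varepsilon$ is therefore
$$\mathbb E\big[r^\top\Theta(\varepsilon-\bar\varepsilon)+\tfrac12r^\top\Theta r\,\big|\,V\big].$$
Given $V$, the $t$th component of $\Theta(\varepsilon-\bar\varepsilon)$ is centered and uncorrelated with $\varepsilon_s$ for $s\ne t$. It is thus independent of $r_t$, and the first term has mean zero. The second term is at most $\|r\|^2$. Averaging over $V$ and using the joint convexity of relative entropy completes the proof. ∎
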